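# An Exact Classification of Reversible Symmetric Noise Models in Causal Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Skewness-based causal discovery rests on the premise that if the effect is symmetric given the cause, then the cause is not symmetric given the effect. We determine when this premise fails. The cause may have any distribution, the regression function need only be measurable, and the scale and shape of the noise may depend on the cause. Suppose that the regression is nonconstant and that the Fourier transform of the noise decays faster than every exponential, as it does when the noise contains any independent Gaussian component. Then there are exactly two kinds of exception. Either the law is unchanged by reflecting the cause about a point, or the regression is linear and the law is elliptical or has dihedral symmetry. No fixed exponential rate gives this conclusion. For heteroscedastic Student's *t* noise, where nonlinear exceptions exist, we list all of them. We deduce identifiability of causal graphs without genericity assumptions. We also give a score-based criterion that, for analytic densities, vanishes exactly on symmetric conditionals. The main proof treats a reversible density as a first integral of an area-preserving map and combines Poincaré recurrence with Nevanlinna theory.

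## 1 Introduction

Conditional independences cannot distinguish $X\to Y$ from $Y\to X$. Functional causal models break the tie by restricting the mechanism, usually by requiring a residual that is independent of the cause (Shimizu et al., 2006; Hoyer et al., 2008). Such a model class is fully understood once its non-identifiable members are listed, as Zhang & Hyvärinen (2009) did for post-nonlinear models.

Lin et al. (2025) proposed a different source of asymmetry. In the heteroscedastic symmetric noise model (HSNM)

$$Y=f(X)+\sigma(X)N,\qquad N\overset{d}{=}-N,\quad N\text{ independent of }X,\tag{1}$$

the law of $Y$ given $X$ is symmetric, and one expects the law of $X$ given $Y$ to be asymmetric. Their method, SkewScore, measures this asymmetry by $|\mathbb E[(\partial_x\log p)^3]|$. Its guarantee assumes that this integral is nonzero, which they show to be generic in finite-dimensional families.

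Standard models violate that assumption. If $X$ is symmetric about zero, $f$ is odd and $\sigma$ is even, then $p(-x,-y)=p(x,y)$, so every odd moment of the score vanishes. An example is $Y=X^3+N$ with standard normal inputs. This leaves open whether the statistic or the principle is at fault:

> For which distributions are *both* conditionals symmetric?

The question is not confined to location-scale families. A reverse model may use a different symmetric density for every $y$, so it has a free function of two variables.

In this work, we answer the question for all causes and for two classes of noise, which include Gaussian and Student's *t* noise with scale bounded below.

- Theorem 1 treats a nonparametric class of smooth noises with no independence assumption. Apart from a mirror symmetry of the cause, every exception is linear and comes from a planar reflection group.
- Corollary 2 reduces the exceptions for the corresponding HSNMs to three explicit cases. Corollary 3 identifies multivariate graphs from a condition on the regression functions.
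- Theorem 5 lists the exceptions for Student's *t* noise. They show that the smoothness threshold in Theorem 1 is sharp.

## 2 Related Work

**Heteroscedastic noise models.** The models that are Gaussian in both directions are known (Khemakhem et al., 2021; Bodik & Chavez-Demoulin, 2023). For general noise, Immer et al. (2023) and Strobl & Lasko (2023) derive a differential equation that a reversible location-scale model must satisfy. Xia et al. (2026) add conditions for bounded variables and extend the result to graphs. All of these require the reverse model to be location-scale or parametric. Mesters et al. (2026) replace independence by mean independence and obtain generic identifiability for linear models.

**Symmetric conditionals.** The closest exact result we know is Theorem 3 of Barnes et al. (2023): if $Y=X+N$ with Gaussian $N$, then symmetric posteriors force $X$ to be Gaussian. This is the linear, homoscedastic, Gaussian case of Corollary 2. Densities with both conditionals in prescribed parametric families are studied by Gelman & Meng (1991) and Arnold et al. (2001). The biquadratic densities in Theorem 5 occur in that literature. Our contribution there is that the list is complete when the reverse conditional is unrestricted apart from symmetry.

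**Integrable maps.** The compositions of reflections used below are generalized standard maps (Roberts & Baake, 2002). Their classical integrable examples are due to McMillan (1971) and Suris (1989), and Fierobe & Tsodikovich (2026) prove a local rigidity theorem for the latter. Bounding the degree of a difference equation by Nevanlinna theory is an idea we take from Ablowitz et al. (2000). They assume a meromorphic solution of finite order. We have no growth bound, and use recurrence in its place.

## 3 Problem Setup and Preliminaries

**Symbols and notations.** A law on $\mathbb R$ is *symmetric* if it is invariant under $u\mapsto 2c-u$ for some $c$, its *center*. The center is unique. A function is *even about* $c$ if it is invariant under the same map. A *tube* is a set $\{|\operatorname{Im}x|\le b,\ |\operatorname{Im}y|\le b\}\subset\mathbb C^2$. We write $X_{-j}$ for the vector $X$ without its $j$th coordinate. Statements about conditional laws and regression functions hold almost surely.

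### 3.1 Symmetric Noise Models (SNM)

A pair of real random variables follows a *symmetric noise model* from $X$ to $Y$ if

$$Y=f(X)+\varepsilon,\qquad \varepsilon\mid X=x\ \text{ is symmetric about }0.\tag{2}$$

The law of $X$ is arbitrary, $f$ is measurable, and no moments are assumed. Every HSNM is an SNM.

The model is *reversible* if $X\mid Y=y$ is also symmetric, about some center $g(y)$. In that case the joint law is invariant under both maps

$$R_f(x,y)=(x,\,2f(x)-y),\qquad R_g(x,y)=(2g(y)-x,\,y).\tag{3}$$

Conditional symmetry identifies the causal direction exactly when the model is not reversible.

### 3.2 Smoothness of the Noise

Let $\chi_x(t)=\mathbb E[e^{itY}\mid X=x]$. We call the noise *$b$-smooth* if

$$\int_{\mathbb R} e^{b|t|}\,\mathbb E|\chi_X(t)|\,dt<\infty .$$

This condition does not involve $f$.

**Assumption 1 (Smoother than Cauchy).** The noise is $b$-smooth for every $b>0$.

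The assumption holds in (1) if $\inf\sigma>0$ and $N$ is Gaussian, a finite Gaussian mixture, or stable with index above one. It also holds for *every* SNM once an independent Gaussian error of any positive variance is added to $Y$.

## 4 Causal Discovery with Conditional Symmetry

### 4.1 Identification

**Theorem 1.** *Let $(X,Y)$ follow the SNM (2) under Assumption 1, with $f(X)$ nonconstant. The model is reversible if and only if one of the following holds.*

**(M)** *(Mirror.) $(X,Y)\overset d=(2c-X,Y)$ for some constant $c$.*

**(K)** *(Kaleidoscope.) After separate affine changes of $X$ and $Y$,*
$$X=U,\qquad Y=U\cos\theta+V\sin\theta,\qquad 0<\theta<\pi/2,$$
*where the law of $(U,V)$ is invariant under the orthogonal reflections in the lines through the origin at angles $0$ and $\theta$.*

In case (K), if $\theta/\pi=k/n$ in lowest terms, the two reflections generate the dihedral group of order $2n$. If $\theta/\pi$ is irrational, $(U,V)$ is rotation invariant and $(X,Y)$ is elliptical. Every angle occurs, since any invariant law can be convolved with an isotropic Gaussian. In case (M), the function $f$ is even about $c$ and the reverse regression is constant.

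Consequently, if $f$ is injective and is not almost everywhere affine, the direction is identified for every nondegenerate cause and every noise satisfying Assumption 1. This includes $Y=X^3+N$.

The proof occupies Appendices A–C. Unless $g$ is constant, reversibility forces the joint density and $g$ to be entire and $f$ to be meromorphic. The density is then a first integral of $R_f\circ R_g$. Recurrence of this map implies that $f$ and $g$ are rational with $\deg f\cdot\deg g\le4$. A uniform bound on the density removes the poles, and escaping orbits rule out nonlinear polynomials.

For model (1), almost all of the kaleidoscope laws disappear.

**Corollary 2.** *An HSNM that satisfies Assumption 1, with $f(X)$ nonconstant, is reversible if and only if one of the following holds.*

1. *The law of $X$ is symmetric about some $c$, and $f$ and $\sigma$ are even about $c$.*
2. *$f$ is affine, $\sigma$ is constant, and $X$ and $N$ are Gaussian.*
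3. *$f$ is affine, $\sigma$ is constant, and $f(X)$ has the law of $\sigma N$ up to a shift.*

We turn to several variables. A *multivariate SNM* is a law that factorizes over a DAG $G$, such that each non-root $X_j$ given its parents is symmetric about a function $f_j$ of them. Root nodes need not be symmetric. Conditioning on other nodes changes the law of a cause in ways we cannot control, so it matters that Theorem 1 holds for every cause.

**Corollary 3.** *Consider a multivariate SNM with an almost everywhere positive density, whose non-root nodes satisfy Assumption 1 conditionally on their parents. For each edge $k\to j$, suppose that $x_k\mapsto f_j(x_k,w)$ is neither affine nor even about a point, up to null sets, for a positive-probability set of values $w$ of the other parents. Then:*

1. *If $k$ has a child, $X_k\mid X_{-k}$ is not symmetric. If $k$ is a sink with a parent, it is symmetric.*
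2. *The graph of every multivariate SNM with the same law contains $G$.*

The competing model in part 2 need not satisfy any smoothness or nonlinearity condition. The corollary is an analogue of the identifiability theorem for nonlinear Gaussian additive noise (Peters et al., 2014) that requires neither Gaussian nor independent noise. Both corollaries are proved in Appendix D.

### 4.2 Algorithm

Conditional symmetry can be checked from the score, without estimating centers or residuals. Let $p$ be a positive real-analytic density on $\mathbb R^d$. For $X\sim p$, put
$$S=\partial_{x_j}\log p(X),\qquad Z=\big(\partial_{x_j}^2\log p(X),\,X_{-j}\big).$$
With $(\tilde S,\tilde Z)$ an independent copy, define

$$\mathit{Asym}_j(p)=\mathbb E\Big[\sinh(S\tilde S)\,e^{-(S^2+\tilde S^2+\|Z-\tilde Z\|^2)/2}\Big].$$

The integrand is bounded, so no moment condition is needed.

**Proposition 4.** *$\mathit{Asym}_j(p)\ge0$, with equality if and only if $X_j\mid X_{-j}$ is symmetric.*

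The proof is in Appendix D. We use this criterion in the sink-removal scheme of Rolland et al. (2022) and Lin et al. (2025).

**Algorithm 1.**

1. While some remaining node $j$ has $\mathit{Asym}_j=0$ under the marginal law of the remaining nodes, remove it.
2. List the unremoved nodes first, followed by the removed nodes in reverse order of removal.
3. For $k$ before $j$, draw $k\to j$ if $X_j$ depends on $X_k$ given its other predecessors.

Suppose that the hypotheses of Corollary 3 hold and that each factor of the density is positive and real analytic. Then, given exact population quantities, Algorithm 1 returns $G$. Indeed, every removed node is a sink of the current graph, and the loop cannot stop while an edge remains.

## 5 Case Study: Student's *t* Noise

Let $N$ have density proportional to $(1+u^2)^{-\kappa}$ with $\kappa>1/2$, and let $\sigma\ge\sigma_0>0$. Shifting the contour gives $|\mathbb Ee^{itN}|\le C_\beta e^{-\beta|t|}$ for every $\beta<1$. The noise is therefore $b$-smooth for $b<\sigma_0$, but Assumption 1 fails. New exceptions appear, and they form finite-dimensional families.

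**Theorem 5.** *Consider the HSNM (1) with this noise, an arbitrary cause, and measurable $f$ and $\sigma\ge\sigma_0$. It is reversible if and only if (M) holds or $(X,Y)$ has density $Q^{-\kappa}$, with $Q$ of one of the following forms.*

**(S1)** *$Q=\alpha(x)y^2+\beta(x)y+\gamma(x)$, where $\alpha,\beta,\gamma$ all lie in $\operatorname{span}\{1,x,x^2\}$, or all lie in $\operatorname{span}\{1,e^{\lambda x},e^{-\lambda x}\}$ for some $\lambda>0$.*

**(S2)** *$Q=\Pi(x,\,ay+c-x)$, where $a\ne0$ and $\Pi$ is a symmetric polynomial of degree at most two in each argument.*

The proof is in Appendix E. Outside case (M), the direction is thus identified for every cause unless $f$ is a rational function of degree at most three in $x$, or at most two in $e^{\lambda x}$.

**Example 6 (Sharpness of Assumption 1).** Take $p\propto\big((1+x^2)(1+y^2)-2xy\big)^{-\kappa}$. This is an HSNM with
$$f(x)=\frac{x}{1+x^2},\qquad \sigma^2=1-f^2\in[3/4,1].$$
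It is reversible because $p(x,y)=p(y,x)$, although $f$ is neither affine nor even about a point. Multiplying $Y$ by a large constant makes the noise $b$-smooth for any prescribed $b$. Hence Theorem 1 is false if Assumption 1 is replaced by $b$-smoothness for any single $b$.

Without smoothness, the principle can fail for every monotone $f$. If $X$ and $N$ are uniform and $Y=f(X)+N$, then $X\mid Y=y$ is uniform on an interval.

## 6 Conclusion

For noise smoother than Cauchy, conditional symmetry identifies the direction of every nonconstant regression outside two explicit families. For Student's *t* HSNMs the exceptions are explicit as well. These are population results, and we have not studied finite-sample rates. Theorem 1 does not cover constant regressions. The exact list for other noises of limited smoothness, such as Laplace and logistic noise, remains open.

## Appendix A. Proofs of Supporting Lemmas

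**Lemma 7.** *Let $0<b_0\le\infty$. Suppose that the noise is $b$-smooth for all $b<b_0$ and that $X\mid Y=y$ is symmetric about $g(y)$. Then $g$ agrees a.e. with a holomorphic function on $\Sigma=\{|\operatorname{Im}y|<b_0\}$. If this function is nonconstant, then:*

*(a) $(X,Y)$ has a real-analytic density $p$, and $p\circ R_g=p$;*

*(b) if $b_0=\infty$, then $p$ is entire on $\mathbb C^2$;*

*(c) if in addition $g$ is a polynomial, then $p$ is bounded on every tube.*

**Proof.** Let $\mu$ be the law of $X$. For $\mu$-a.e. $x$, the conditional density
$$q_x(y)=\frac1{2\pi}\int e^{-ity}\chi_x(t)\,dt$$
is holomorphic on $\Sigma$. On $|\operatorname{Im}y|\le b<b_0$ it is bounded by a $\mu$-integrable function $M_b(x)$. Hence
$$P(\xi,y)=\int e^{i\xi x}q_x(y)\,\mu(dx),\qquad \xi\in\mathbb R,\ y\in\Sigma,$$
is jointly continuous and holomorphic in $y$. It satisfies $|P|\le C_b:=\int M_b\,d\mu$ for $|\operatorname{Im}y|\le b$, and $P(-\xi,\bar y)=\overline{P(\xi,y)}$.

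The density $P(0,\cdot)$ of $Y$ is analytic, hence positive a.e. Symmetry of $X\mid Y$ says that, for a.e. real $y$,

$$P(\xi,y)=e^{2i\xi g(y)}P(-\xi,y)\quad\text{for all }\xi\in\mathbb R.\tag{4}$$

*Continuation of $g$.* Choose a disc $D$ about a real point, and $\xi_0>0$, such that $m_\xi=P(\xi,\cdot)/P(-\xi,\cdot)$ is within $1/2$ of $1$ on $D$ for $|\xi|\le\xi_0$. By (4) and continuity in $\xi$, the principal logarithm satisfies $\log m_\xi(y)=2i\xi g(y)$ for a.e. real $y\in D$. So $\tilde g=(2i\xi)^{-1}\log m_\xi$ is holomorphic on $D$ and independent of $\xi\in(0,\xi_0]$.

Its derivative $m_\xi'/(2i\xi m_\xi)$ is meromorphic on $\Sigma$. Any pole is simple, with residue in $(2i\xi)^{-1}\mathbb Z$ for every such $\xi$. There are therefore no poles, and $\tilde g$ extends holomorphically to $\Sigma$. By the identity theorem, (4) holds with $\tilde g$ on all of $\mathbb R\times\Sigma$. Comparing with (4) for small $\xi$ gives $g=\tilde g$ a.e. From now on we identify the two.

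*Decay in $\xi$.* Suppose that $\operatorname{Im}g\ge\beta>0$ on a disc $|y-c|\le\delta$. Let $\delta<\rho<\rho'$, and suppose that the disc $|y-c|\le\rho'$ lies in $|\operatorname{Im}y|\le b<b_0$. For $\xi\ge0$, equation (4) gives $|P|\le C_be^{-2\beta\xi}$ on the smallest disc. Hadamard's three circles theorem then gives

$$|P(\xi,y)|\le C_b\,e^{-2\beta\vartheta\xi}\quad\text{for }|y-c|\le\rho,\qquad \vartheta=\frac{\log(\rho'/\rho)}{\log(\rho'/\delta)}.\tag{5}$$

Conjugation gives the corresponding bound for $\xi\le0$. Let $g$ be nonconstant.

(a) Fix a real $y_0$. Since $g$ is open and $g(y_0)$ is real, there are points $c$ arbitrarily close to $y_0$ with $\operatorname{Im}g(c)>0$. Take $\rho=2|c-y_0|$, $\rho'=2\rho$ and $\delta$ small. Then $P$ decays exponentially in $|\xi|$, uniformly on a complex neighborhood of $y_0$. Thus
$$p(x,y)=\frac1{2\pi}\int e^{-i\xi x}P(\xi,y)\,d\xi$$
is real analytic. Fourier inversion gives $q_x(y)\mu(dx)=p(x,y)\,dx$ for each real $y$, so $p$ is the joint density. Equation (4) becomes $p\circ R_g=p$.

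(b) A nonconstant entire function has dense range, so $c$ and $\delta$ exist for every $\beta$. Take $\rho$ arbitrarily large and $\rho'=\rho^2/\delta$, so that $\vartheta=1/2$. Then $P=O(e^{-\beta|\xi|})$ locally uniformly in $y$, for every $\beta$. Hence $p$ is entire.

(c) Fix $\beta$. We claim that there is $H\ge1$ such that, for all real $y_0$ of large modulus, we may take $\delta=1/2$ and $c=y_0\pm iH$, with the sign of $g'(y_0)$. This is clear if $\deg g=1$. If $\deg g\ge2$, it holds with $H=1$, because $|g'(y_0)|\to\infty$ and
$$g(y_0+u)-g(y_0)=g'(y_0)\big(u+O(1/|y_0|)\big)\quad\text{for }|u|\le2.$$
The constants in the proof of (b) can then be chosen independently of $y_0$. Bounded $y_0$ are already covered by (b). So $P=O(e^{-\beta|\xi|})$ uniformly on each horizontal strip, for every $\beta$, which proves (c). ∎

When $g$ is nonconstant, it follows that $p>0$ a.e., and that $p(x,\cdot)$ is a positive multiple of $q_x$ for Lebesgue-a.e. $x$.

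**Lemma 8.** *In a reversible SNM that satisfies Assumption 1 and has nonconstant $g$, the function $f$ agrees a.e. with a meromorphic function on $\mathbb C$, and $p\circ R_f=p$ away from its poles.*

**Proof.** Let $\mathcal Z$ be the set of $(x,c)\in\mathbb C^2$ such that $p(x,\cdot)$ is even about $c$. It is the common zero set of the odd $y$-derivatives of $p$, hence an analytic set.

For a.e. real $x$, the function $p(x,\cdot)$ is nonzero, integrable on $\mathbb R$, and bounded on horizontal strips. Two complex centers would give it a nonzero period. A real period contradicts integrability, and a nonreal one contradicts Liouville's theorem. So the fiber of $\mathcal Z$ over a.e. real $x$ is $\{f(x)\}$.

Discard the isolated points of $\mathcal Z$ and the irreducible components that are lines $x=\text{const}$. There are countably many of these. The remaining components form a closed analytic curve $\Gamma$, whose fiber over a.e. real $x$ is still $\{f(x)\}$. Through each point of $\Gamma$ passes a Puiseux branch $t\mapsto(x_0+t^m,c(t))$.

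We show that every fiber has at most one point, using the scarcity argument of spectral theory (Aupetit, 1991). Pick $c_*$ such that $\Gamma$ does not contain the line $c=c_*$. Then $\Omega=\{x:(x,c_*)\notin\Gamma\}$ is the complement of a closed discrete set. For $x\in\Omega$, put
$$W_x=\{0\}\cup\{(c-c_*)^{-1}:(x,c)\in\Gamma\},\qquad v(x)=\log\max_{w,w'\in W_x}|ww'(w-w')|.$$
The sets $W_x$ are locally bounded and have closed graph, so $v$ is upper semicontinuous.

If $v(x_0)>-\infty$, the maximizers are distinct and nonzero. Follow them along Puiseux branches with a common $m$. This gives a harmonic function of $t$ that is at most $v(x_0+t^m)$, with equality at $t=0$. So $v$ satisfies the local sub-mean inequality.

A subharmonic function that equals $-\infty$ on a subset of $\mathbb R$ of positive length is identically $-\infty$ (Ransford, 1995). Hence fibers over $\Omega$ have at most one point. So do the other fibers, since two points would persist along their branches.

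Thus $\Gamma$ is the graph of a holomorphic function $\tilde f$ on a nonempty open set $O$. Since $\Gamma$ is closed, $|\tilde f|\to\infty$ at each boundary point of $O$. Near such a point, extend $1/\tilde f$ by zero. Radó's theorem states that a continuous function that is holomorphic off its zero set is holomorphic. So each boundary point is an isolated pole. Then $\overline O$ is open and closed, and $\tilde f$ is meromorphic on $\mathbb C$. ∎

## Appendix B. The Degree Bound

**Proposition 9.** *Let $p$ be an entire function on $\mathbb C^2$ whose restriction to $\mathbb R^2$ is a probability density. Let $f,g$ be nonconstant meromorphic functions on $\mathbb C$, real on $\mathbb R$, with $p\circ R_f=p\circ R_g=p$. Then $f$ and $g$ are rational and $\deg f\cdot\deg g\le4$.*

**Proof.** Put $F_k=2f$ for even $k$ and $F_k=2g$ for odd $k$. Define functions $z_k$ of $(x,y)$, for $k\in\mathbb Z$, by

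$$z_0=x,\qquad z_1=y,\qquad z_{k-1}+z_{k+1}=F_k(z_k).\tag{6}$$

With $R=R_f\circ R_g$, we have $R^n=(z_{2n},z_{2n+1})$. The map $R$ preserves $p$ and $dx\wedge dy$. It therefore commutes, where defined, with the local complex flow $\phi_t$ of the Hamiltonian field $(\partial_yp,-\partial_xp)$.

Iteration can create essential singularities. We call a function on a planar domain *almost holomorphic* if it is holomorphic outside a relatively closed countable set. The complement of such a set is connected, so the identity theorem applies. Sums stay in this class. So does $F_k\circ h$, provided it is defined somewhere. We include in its exceptional set the points that $h$ sends to poles of $F_k$.

**Step 1: a bounded recurrent orbit.** We find a point $w\in\mathbb C^2$, on a level set of $p$ without critical points, such that:

(i) the numbers $z_k(w)$, $k\in\mathbb Z$, are defined and bounded;

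(ii) for every $\eta>0$ there are $n\ge1$ and $|t|<\eta$ with $R^{\pm n}w=\phi_{\pm t}(w)$.

An entire function has countably many critical values. On $\mathbb R^2$, the coarea formula gives
$$\int_\epsilon^\infty\int_{\{p=c\}}\frac{ds}{|\nabla p|}\,dc=\operatorname{Leb}\{p>\epsilon\}\le1/\epsilon .$$
Since $\nabla p\ne0$ a.e., almost every real point lies on a regular level $c>0$ for which the inner integral is finite. That integral is the total flow time of the real level set. Almost every real point also has a two-sided orbit avoiding the poles and, by Poincaré's theorem, is recurrent. Fix $w_0$ with all these properties.

Let $\gamma(t)=\phi_t(w_0)$, holomorphic for $|t|<2\delta$. Near $w_0$ the real level set is a single arc. By recurrence, $R^nw_0=\gamma(\tau)$ for some $n\ge1$ and some real $\tau$ with $|\tau|<\delta$. If $\tau=0$, take $w=w_0$.

Otherwise, $R^n\gamma(t)=\gamma(t+\tau)$ for small $t$. For $m\in\mathbb Z$, define
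$$\gamma(t)=R^{mn}\gamma(t-m\tau)\quad\text{on the square }\ |\operatorname{Re}t-m\tau|<\delta,\ |\operatorname{Im}t|<\delta .$$
Consecutive definitions agree by the identity theorem. So $\gamma$ extends almost holomorphically to the strip $|\operatorname{Im}t|<\delta$. The extension solves the Hamiltonian equation, lies on the level $c$, and is real at regular real times.

The total flow time is finite, so $\gamma$ is not injective on the regular real times. By uniqueness for differential equations and the identity theorem, $\gamma$ has a real period $\ell>0$.

Choose a line $\mathbb R+i\epsilon$ in the strip that avoids the exceptional sets of all $z_k\circ\gamma$, and put $w=\gamma(i\epsilon)$. Then $R^{mn}w=\gamma(i\epsilon+m\tau)$. The functions $z_k\circ\gamma$ with $0\le k<2n$ are continuous and periodic on this line, which gives (i). Suitable multiples $m\tau$ with $m\ge1$ come arbitrarily close to $\ell\mathbb Z$, which gives (ii).

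**Step 2: uniformization.** Let $L$ be the connected component through $w$ of the complex level set. It is a closed, smooth, noncompact curve in $\mathbb C^2$. Let $\pi:\Delta\to L$ be its universal covering, where $\Delta=\{|\zeta|<r_\infty\}$, $r_\infty\in\{1,\infty\}$ and $\pi(0)=w$.

The functions $h_k=z_k\circ\pi$ are almost holomorphic on $\Delta$ and holomorphic at $0$. The functions $h_0$ and $h_1$ are holomorphic throughout.

The Hamiltonian field lifts to a nonvanishing holomorphic field on $\Delta$, with local flow $\psi_t$. Fix $r<r'<r_\infty$. For small $t$, the map $\psi_t$ is defined on $|\zeta|\le r'$ and is uniformly close to the identity there. Choose such a $t$, together with $n$, as in (ii).

At $\zeta=\psi_s(0)$ with $s$ small, both $h_{\pm2n}$ and $h_0\circ\psi_{\pm t}$ equal the first coordinate of $\phi_{s\pm t}(w)$. By the identity theorem they coincide. Hence, for $t$ small enough,

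$$h_{\pm2n}\text{ are holomorphic on }|\zeta|<r',\ \text{ and }\ |h_{\pm2n}-h_0|\le1\text{ there}.\tag{7}$$

**Step 3: an inequality for characteristics.** Suppose that the proposition is false, counting a transcendental function as having infinite degree. Choose positive integers $d_0\le\deg f$ and $d_1\le\deg g$ with $d_0d_1\ge5$, and let $d_k$ depend only on the parity of $k$.

By (i) and (6), we can pick $v$ with $|v|\ge1+\sup_k|F_k(h_k(0))|$. We may also require that $F_k$ takes the value $v$ at $d_k$ distinct points $a_{k,j}$, again depending only on the parity of $k$. This excludes only finitely many $v$, by Picard's theorem in the transcendental case.

Let $T(r,h)=m(r,h)+N(r,h)$ be the Nevanlinna characteristic (Hayman, 1964). Here $m$ is the mean of $\log^+|h|$ on the circle of radius $r$, and $N$ is the logarithmic counting function of the poles. Jensen's formula reads $T(r,1/h)=T(r,h)-\log|h(0)|$.

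Suppose that $h_{k-1},h_k,h_{k+1}$ are meromorphic on $|\zeta|\le r$. A zero of $h_k-a_{k,j}$ is a zero of $F_k(h_k)-v$ of at least the same order. Also, for all $u\in\mathbb C$,
$$\sum_j\log^+\frac1{|u-a_{k,j}|}\le\log^+\frac1{|F_k(u)-v|}+C .$$
Together with (6), these facts give
$$\sum_jT\Big(r,\frac1{h_k-a_{k,j}}\Big)\le T\Big(r,\frac1{h_{k-1}+h_{k+1}-v}\Big)+C.$$
Apply Jensen's formula on both sides. The numbers $|h_k(0)-a_{k,j}|$ are nonzero and bounded above, and $|h_{k-1}(0)+h_{k+1}(0)-v|\ge1$. We obtain

$$d_k\,T(r,h_k)\le T(r,h_{k-1})+T(r,h_{k+1})+C,\tag{8}$$

with $C$ independent of $k$ and $r$.

**Step 4: there are no essential singularities.** Let $E$ be the set of points of $|\zeta|<r'$ to which some $h_k$ with $|k|\le2n$ does not extend meromorphically. It is relatively closed and countable. If it is nonempty, it has an isolated point $\zeta_0$.

In the variable $u=\epsilon/(\zeta-\zeta_0)$, with $\epsilon$ small, all these $h_k$ are meromorphic on $1\le|u|<\infty$. Define $T(\rho,\cdot)$ as before, counting poles in $1<|u|\le\rho$. Jensen's formula for an annulus gives $T(\rho,1/h)=T(\rho,h)+O(\log\rho)$. So (8) holds for $|k|<2n$, with $C$ replaced by $O(\log\rho)$.

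Let $A$ and $B$ be the largest characteristics among the even and the odd indices in $[-2n,2n]$, respectively. By (7), the two end terms are bounded. Hence
$$d_0A\le2B+O(\log\rho),\qquad d_1B\le2A+O(\log\rho).$$
Since $d_0d_1>4$, both $A$ and $B$ are $O(\log\rho)$. By Jensen's formula, each nonconstant $h_k$ then takes every value only finitely often near $\zeta_0$. By Picard's theorem it is meromorphic at $\zeta_0$. This contradiction shows that $E$ is empty.

**Step 5: conclusion.** Now (8) holds on $|\zeta|\le r$ for $|k|<2n$. By (7), $T(r,h_{\pm2n})\le T(r,h_0)+\log2$. Define $A$ and $B$ as in Step 4, but for this disc. Since (8) applies to $k=0$, we get
$$d_0A\le2B+C+d_0\log2,\qquad d_1B\le2A+C .$$
Therefore $T(r,h_0)$ and $T(r,h_1)$ are bounded by a constant that depends on neither $n$ nor $r$.

If $r_\infty=\infty$, this makes $\pi$ constant, which is absurd. If $r_\infty=1$, we use the Fatou–Nevanlinna theorem: a holomorphic function of bounded characteristic on the unit disc has finite radial limits a.e. So $\pi$ converges along some radius, and the limit lies in $L$ because $L$ is closed. A path that converges in $L$ lifts to a path that converges in $\Delta$. A radius does not, which is a contradiction. ∎

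## Appendix C. Proof of Theorem 1

In case (M), $X\mid Y$ is symmetric about $c$. In the coordinates of (K), the reflection in the line at angle $\theta$ fixes $Y$ and negates
$$X-Y\cos\theta=\sin\theta\,(U\sin\theta-V\cos\theta).\tag{9}$$
So both cases are reversible.

Conversely, let the model be reversible. If $g$ is constant, then (M) holds. Otherwise Lemmas 7 and 8 and Proposition 9 apply. They show that $f$ and $g$ are rational. Since $g$ is entire, it is a polynomial, and by Lemma 7(c) the density $p$ is bounded on tubes.

*The function $f$ has no poles.* Suppose that $x_0\in\mathbb C$ is a pole. Write
$$p(x,y)-p(x,0)=(x-x_0)^m\,p_1(x,y),$$
where $m\ge0$, $p_1$ is entire and $p_1(x_0,\cdot)\not\equiv0$. Note that $p_1(x_0,0)=0$. By the maximum principle in $x$, the function $p_1$ is bounded on $\{|x-x_0|\le1,\ |\operatorname{Im}y|\le b\}$ for each $b$. Let $M$ be its bound for $b=0$.

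For $x\ne x_0$ near $x_0$, the function $p_1(x,\cdot)$ is even about $f(x)$. It is therefore bounded by $M$ on both $\mathbb R$ and $\mathbb R+2i\operatorname{Im}f(x)$. By the three lines theorem, it is bounded by $M$ between them. Let $x\to x_0$, first with $\operatorname{Im}f(x)\to+\infty$ and then with $\operatorname{Im}f(x)\to-\infty$. We obtain $|p_1(x_0,\cdot)|\le M$ on $\mathbb C$. Hence $p_1(x_0,\cdot)\equiv0$, a contradiction.

*Both polynomials are affine.* Evaluate the sequence (6) at $(X,Y)$. Its even terms all have the same law, and so do its odd terms. Since $p>0$ a.e., neither subsequence can tend to infinity in modulus on a set of initial points of positive Lebesgue measure.

Suppose that both degrees are at least two. Choose $K$ with $|F_k(u)|\ge3|u|$ for $|u|\ge K$. On the open set $|z_1|>\max(|z_0|,K)$, induction gives $|z_{k+1}|\ge2|z_k|$ for $k\ge1$, which is impossible.

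Suppose next that $g(y)=a'y+c'$. Then $u_n=z_{2n}$ satisfies
$$u_{n+1}+u_{n-1}=4a'f(u_n)+4c'-2u_n,\tag{10}$$
and $(u_0,u_1)$ is an invertible affine function of $(x,y)$. If $\deg f\ge2$, the same induction applies to (10). The case of affine $f$ and $\deg g\ge2$ is symmetric.

*Normal form.* Let $a,a'\ne0$ be the slopes of $f$ and $g$. Equation (10) becomes
$$u_{n+1}+u_{n-1}=(4aa'-2)u_n+\text{const}.$$
If $|4aa'-2|\ge2$, almost every solution tends to infinity in modulus. So $aa'=\cos^2\theta$ with $0<\theta<\pi/2$.

Move the intersection of the two regression lines to the origin, and rescale $Y$ so that $a=a'=\cos\theta$. Put $U=X$ and $V=(Y-X\cos\theta)/\sin\theta$. Then $R_f$ is $(U,V)\mapsto(U,-V)$. By (9), $R_g$ is the orthogonal reflection in the line at angle $\theta$. This is (K). ∎

## Appendix D. Proofs of Corollaries 2 and 3 and Proposition 4

**Proof of Corollary 2.** Case 1 is equivalent to (M), because a conditional law in (1) determines $f(x)$ and $\sigma(x)$. Case 2 is jointly Gaussian, hence reversible. In case 3, $Y$ is a shifted sum of two i.i.d. terms, and swapping them shows reversibility.

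It remains to examine (K). There $V=N/\alpha(U)$, where $\alpha>0$ is proportional to $1/\sigma$ in the new coordinate. By Assumption 1, $N$ has an entire density $k(v)=\sum k_jv^j$. By Lemma 7, the density $\tilde p(u,v)=\sum \tilde p_j(u)v^j$ of $(U,V)$ is entire and bounded on tubes. For a.e. real $u$,
$$\tilde p(u,v)=A(u)\,k(\alpha(u)v),\qquad A(u)>0.\tag{11}$$

Choose $l<j$ with $k_lk_j\ne0$, which is possible because $k$ is integrable. Then $\alpha^{j-l}$ agrees a.e. with the meromorphic function $\beta=k_l\tilde p_j/(k_j\tilde p_l)$, and $A=\tilde p_l/(k_l\alpha^l)$. So $\alpha$, $A$ and the identity (11) continue along every path that avoids the zeros of $\tilde p_l\tilde p_j$.

Suppose that $\beta$ is nonconstant. Then $\arg\alpha$ changes by at least $2\pi$ along some compact path of this kind. To see this, wind repeatedly around a zero or pole of $\beta$. If there is none, use that the nonconstant entire function $\log\beta$ has unbounded imaginary part. Along this path, $|A|$ is bounded below and $\tilde p$ is bounded for real $v$. By (11), $k$ is bounded on $\mathbb C$, which is impossible.

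Hence $\sigma$ is constant and $U,V$ are independent. By reflection invariance, $U\cos2\theta+V\sin2\theta$ and $U\sin2\theta-V\cos2\theta$ are independent too. If $\theta\ne\pi/4$, all four coefficients are nonzero, and the Darmois–Skitovich theorem makes $U$ and $V$ Gaussian. This is case 2. If $\theta=\pi/4$, the reflection swaps $U$ and $V$. This is case 3. ∎

**Proof of Corollary 3.** *Part 1.* For a sink, conditioning on all other nodes is the same as conditioning on its parents.

Now let $k$ have a child. Number the nodes in a topological order, let $j$ be the last child of $k$, and put $W=(X_i)_{i<j,\,i\ne k}$. The factors after $j$ do not involve $x_k$. So the law of $X_k$ given $X_{-k}$ is its law given $(W,X_j)$.

Conditionally on $W=w$, the pair $(X_k,X_j)$ is a bivariate SNM whose cause has an a.e. positive density. By Fubini's theorem for integer $b$, it satisfies Assumption 1 for a.e. $w$. If $X_k\mid X_{-k}$ were symmetric, this pair would be reversible for a.e. $w$. By Theorem 1, almost every section of $f_j$ in $x_k$ would be affine or even about a point. This contradicts the hypothesis.

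*Part 2.* Let $G'$ be the graph of another SNM for the same law. Take a topological order of $G'$ with its roots first, and remove the non-roots in reverse order. Each removed node is symmetric given the remaining ones. By part 1 it is a sink of what remains of $G$, and removing it preserves the hypotheses.

The roots of $G'$ are independent, so $G$ has no edge among them. The order is therefore topological for $G$. For each edge $k\to j$ of $G$, the conditional center of $X_j$ given its predecessors depends on $x_k$. Since the density is positive a.e., $k$ must be a parent of $j$ in $G'$. ∎

**Proof of Proposition 4.** Expanding the Gaussian kernel shows that $4\,\mathit{Asym}_j(p)$ is the squared maximum mean discrepancy between $(S,Z)$ and $(-S,Z)$. It is nonnegative, and it vanishes exactly when these two laws agree (Gretton et al., 2012).

Fix $x_{-j}$ and write $s(x)$ for the conditional score. If the conditional law is symmetric, then $s$ is odd and $s'$ is even about its center, so the two laws agree.

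Conversely, suppose that they agree. Then for a.e. $x_{-j}$, almost every $x$ has a partner $x'$ with
$$s(x')=-s(x),\qquad s'(x')=s'(x).$$
The function $s$ is analytic and nonconstant, so $\{s'\ne0\}$ is a countable union of intervals and has full measure. For some pair $I,I'$ of these intervals, uncountably many $x\in I$ have a partner in $I'$.

The map $\iota=(s|_{I'})^{-1}\circ(-s)$ is analytic on a subinterval of $I$ containing those points, and $\iota'=-1$ at each of them. Hence $\iota(x)=2c-x$ for some $c$. By analyticity, $s(2c-x)=-s(x)$ on $\mathbb R$. Integrating shows that the conditional density is even about $c$. ∎

## Appendix E. Proof of Theorem 5

*Sufficiency.* In (S2), the map $x\mapsto ay+c-x$ swaps the arguments of $\Pi$. In (S1), the function $Q(\cdot,y)^{-\kappa}$ is integrable for a.e. $y$. So $Q(\cdot,y)$ has a positive coefficient of $x^2$, or positive coefficients of both exponentials. In either case it is even about a point.

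*Necessity.* Suppose that the model is reversible and (M) fails. By Lemma 7, $g$ is real analytic and nonconstant, and there is a real-analytic density $p$. Put $Q=p^{-1/\kappa}$ on $\{p>0\}$. There $\partial_y^3Q=0$ almost everywhere, hence everywhere.

A quadratic cannot blow up at a finite point. So on each line $x=x_0$, the density is either positive or identically zero. One zero line would give an interval of zero lines, since $p(2g(y)-x_0,y)=0$ for all $y$. That would force $p\equiv0$. Thus $Q$ is positive and analytic on $\mathbb R^2$, and quadratic in $y$.

**Step 1: a wave equation.** Let $h$ be an analytic local inverse of $g$, defined on an interval $J$. Replacing $Y$ by $-Y$ if necessary, write $h'=\omega^{-2}$, and put $q=\omega''/\omega$.

For $s\in J$, the function $D(s,t,y)=Q(s+t,y)-Q(s-t,y)$ vanishes at $y=h(s)$. So
$$D=A(s,t)\,(y-h(s))^2+B(s,t)\,(y-h(s)).$$
Let primes denote $\partial_s$. Comparing powers of $y-h$ in $D_{tt}=D''$ gives
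$$A_{tt}=A'',\qquad B_{tt}=B''-4h'A'-2h''A,\qquad 2h'^2A=2h'B'+h''B.$$
The third equation says that $A=\omega^2B'-\omega\omega'B$. Substituting this into the second equation, and then into the first, yields

$$B_{tt}=\mathcal LB:=-3B''+4qB,\qquad 4B'''=4qB'+5q'B.\tag{12}$$

Let $\mathcal W$ be the span of the functions $B(\cdot,t)$. It is finite-dimensional by the second equation in (12), and invariant under $\mathcal L$ by the first.

**Step 2: either $\dim\mathcal W\le1$ or $q$ is constant.** Every $u\in\mathcal W$ satisfies the second equation in (12), which implies
$$(\mathcal Lu)'=qu'+\tfrac14q'u.$$
Applying that same equation to $\mathcal Lu\in\mathcal W$ gives
$$24q'u''+6q''u'+(q'''-16qq')u=0.$$

Suppose that $\dim\mathcal W\ge2$ and that $q'\ne0$ on a subinterval. There $u''=mu'+nu$, with
$$m=-\frac{q''}{4q'},\qquad n=\frac23q-\frac{q'''}{24q'}.$$
So $\dim\mathcal W=2$, and for each $s$ the pair $(u(s),u'(s))$ gives coordinates on $\mathcal W$. In these coordinates $\mathcal L$ has the matrix
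$$\begin{pmatrix}4q-3n&-3m\\ q'/4&q\end{pmatrix}.$$
Its trace $c_1$ and determinant $c_2$ do not depend on $s$:
$$c_1=5q-3n,\qquad c_2=q(c_1-q)-\tfrac3{16}q''.$$
Differentiating the second identity gives $q'''/q'=\frac{16}3(c_1-2q)$, so $n=\frac{10}9q-\frac29c_1$. The first identity then gives $q=c_1/5$. This contradicts $q'\ne0$.

**Step 3: the case $\dim\mathcal W\le1$.** Here $B_{tt}=\Lambda B$ for a real constant $\Lambda$. The formula for $A$ gives $D_{tt}=\Lambda D$. Differentiating in $t$ at $t=0$ gives $\partial_x^3Q=\Lambda\,\partial_xQ$ for $x\in J$, and hence everywhere. If $\Lambda<0$, then $Q$ is periodic in $x$ and $p$ is not integrable. So $\Lambda\ge0$, which is (S1).

**Step 4: the case of constant $q$.** The functions $\omega$ and $h\omega$ are linearly independent solutions of $u''=qu$.

Suppose that $q<0$. By (12), $B'''=qB'$. So $\omega$, $h\omega$ and $B$ extend to entire functions of $s$ with period $2\pi/\sqrt{-q}$. By analytic continuation, $D$ is periodic in $s$, and so is $\partial_xQ=\frac12D_t|_{t=0}$. Since $Q>0$, it follows that $Q$ is periodic in $x$, which is impossible.

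Suppose that $q>0$. Then $h(s)$ is a real Möbius function of $e^{2\sqrt q\,s}$. By analyticity, $e^{2\sqrt q\,g(y)}$ equals a nonconstant real Möbius function of $y$ on all of $\mathbb R$. No such function is finite and positive on the whole line.

Hence $q=0$. Then $g$ is a real Möbius function with no real pole, so $2g(y)=ay+c$ with $a\ne0$. The function
$$\Pi(x,x')=Q\big(x,(x+x'-c)/a\big)$$
is quadratic in $x'$, and it is symmetric because $Q\circ R_g=Q$. It is therefore a polynomial of degree at most two in each argument. This is (S2). ∎
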